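Claude

*Autonomous unpublished manuscript*

*Research Article*

# Iterative Methods for Equilibrium and Optimization Problems with a Growth Condition on the Common Solution Set Only

We study the selection, by a variational inequality for an operator $G$, of a common solution of a monotone equilibrium problem, a cocoercive variational inequality, and a nonexpansive fixed point problem in a Hilbert space. He, Liu, and Fan (2010) take $G=A-\gamma f$ strongly monotone on the whole space. We prove strong convergence of a modified scheme when $G$ is continuous, is bounded on bounded subsets of the nonempty common solution set, and satisfies on that set alone a growth inequality with a known gauge. We assume no monotonicity outside this set, no error bound for it, and no compactness. In dimension at least three, we show that one deterministic method can serve a family of gauges if and only if their pointwise infimum is positive. We also solve hierarchies of any finite depth with known gauges at the upper levels, and prove that no deterministic first-order method converges to a solution of every smooth convex simple bilevel problem in $\mathbb R^3$.

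## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For any such set $D$, we write $P_D$ for the metric projection and $d(x,D)$ for the distance to $D$. The fixed point set of a mapping $S$ is $\operatorname{Fix}(S)$. For an operator $G$ and a bifunction $F:C\times C\to\mathbb R$, put

$$
\begin{aligned}
\mathrm{VI}(D,G)&=\{x\in D:\langle Gx,y-x\rangle\ge0\ \ \forall y\in D\},\\
\mathrm{EP}(F)&=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.
\end{aligned}\tag{1.1}
$$

Given a nonexpansive $S:C\to H$ and an operator $B:C\to H$, we consider the problem

$$
\text{find } q\in\mathrm{VI}(\Omega,G),\qquad \Omega=\operatorname{Fix}(S)\cap\mathrm{EP}(F)\cap\mathrm{VI}(C,B).\tag{1.2}
$$

When $G$ is a gradient, this is the optimality condition for a minimization over $\Omega$.

For a single nonexpansive self-mapping, methods for (1.2) go back to Halpern [2] and Moudafi [3]. Yamada [4] studied

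$$
x_{n+1}=Sx_n-\alpha_nGSx_n\tag{1.3}
$$

with $G$ Lipschitz and strongly monotone on the range of $S$. Marino and Xu [5] treated $G=A-\gamma f$, where $A$ is bounded and linear, $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, $f$ is an $\alpha$-contraction, and $0<\gamma<\bar\gamma/\alpha$. S. Takahashi and W. Takahashi [6] combined viscosity iteration with the resolvent $T_r$ of a bifunction. He, Liu, and Fan [1, Theorem 3.1] then considered

$$
x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)SP_C(I-s_nB)T_{r_n}x_n,\tag{1.4}
$$

with the same assumptions on $A,f,\gamma$ and a Lipschitz relaxed cocoercive $B$. Their step size condition, read with positive steps, makes $B$ strongly monotone, so that $\Omega$ is a single point; see Saeidi [7]. We allow every cocoercive $B$, so the selection in (1.2) is a real part of the problem.

Problem (1.2) involves only the values of $G$ on $\Omega$. The theorems above and variants such as [8, 9], however, impose strong monotonicity or contractivity wherever the operator is evaluated.

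For merely monotone $G$, (1.2) is a hierarchical problem of the kind studied by Moudafi and Maingé [10]. For convex objectives and bounded fixed point sets in finite dimensions, Ogura and Yamada [11] proved that the distance to the solution set tends to zero. The general theorems known to us on convergence of the iterates themselves add regularity of the lower level, such as a Hölder error bound or a related summability condition [12–15]. Hölder error bounds also underlie the recent rates in [16]. Without such regularity, a point with a tiny residual can be far from $\Omega$. A hypothesis made only on $\Omega$ then gives no control of $G$ at the iterates.

In this paper we solve (1.2) under a growth inequality on $\Omega$ alone. We run a slowly growing number of anchored copies of (1.4),

$$
x_{n+1,k}=\alpha_nu_{n,k}+\beta_nx_{n,k}+(1-\alpha_n-\beta_n)SP_C(I-s_nB)T_{r_n}x_{n,k},\tag{1.5}
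$$

where the anchor $u_{n,k}$ is a forward step for $G$ from copy $k-1$. An explicit test, which uses the gauge in the growth inequality, chooses the copy to be reported.

Theorem 3.1 proves strong convergence, without a rate. It covers all data admitted in [1] with positive steps, and it allows indefinite $A$, noncontractive $f$, and nonunique solutions of (1.2). Example 3.3 shows that (1.4) can be unbounded under our hypotheses. Theorems 3.4 and 3.6 show that prior information on the gauge is indispensable.

The normalized forward steps come from the projected subgradient method [17]. The test adapts Lepskii's principle [18], and its use parallels the classical proof that uniform limits preserve the first Baire class. The impossibility proofs combine a resisting oracle [19] with a switching argument of the type used in [20]. Zhang et al. [21] proved a finite-step hardness result for zero-respecting methods in simple bilevel optimization. Our obstruction concerns convergence itself, in a fixed dimension, with no restriction on the query points.

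## 2. Preliminaries

The bifunction $F$ is subject to the usual conditions:

(A1) $F(x,x)=0$ for $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

We use the following notions.

(1) An operator $B$ is *$m$-strongly monotone*, *$\kappa$-cocoercive*, or *relaxed $(\mu,\nu)$-cocoercive* on a set if, for all $x,y$ in that set, $\langle Bx-By,x-y\rangle$ is at least

$$
m\|x-y\|^2,\qquad \kappa\|Bx-By\|^2,\qquad\text{or}\qquad -\mu\|Bx-By\|^2+\nu\|x-y\|^2,
$$

respectively. All these constants are positive.

(2) A *gauge* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(t)>0$ for $t>0$. We associate with it

$$
\omega(e)=\sup\Big\{t\ge0:\frac{t\psi(t)}{1+t}\le e\Big\},\qquad e\ge0.\tag{2.1}
$$

Since $t\psi(t)/(1+t)$ is continuous and strictly increasing, $\omega:[0,\infty)\to[0,\infty]$ is continuous and $\omega(0)=0$.

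(3) Let $D$ be nonempty, closed, and convex, and let $G:H\to H$ be continuous. We say that $G$ *has gauge $\psi$ on $D$* if $X=\mathrm{VI}(D,G)$ is nonempty and

$$
\langle Gx,x-p\rangle\ge d(x,X)\,\psi\big(d(x,X)\big),\qquad x\in D,\ p\in X.\tag{2.2}
$$

In that case $X=\{p\in D:\langle Gx,x-p\rangle\ge0\ \forall x\in D\}$. One inclusion follows from (2.2), and the other by letting $x$ tend to $p$ along segments. Thus $X$ is closed and convex.

*Example 2.1.* A continuous $G$ has gauge $\psi$ on $D$ in each of the following cases:

(a) $D$ is a single point and $\psi$ is any gauge;

(b) $G$ is $m$-strongly monotone on $D$ and $\psi(t)=mt$;

(c) $G=\nabla\Phi$, the restriction $\Phi|_D$ is convex with nonempty set of minimizers $X$, and $\Phi(x)-\min_D\Phi\ge d(x,X)\psi(d(x,X))$ on $D$.

*Proof.* Case (a) is immediate. In (b), the Browder–Stampacchia theorem gives a unique solution $p$, and
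$$\langle Gx,x-p\rangle\ge\langle Gp,x-p\rangle+m\|x-p\|^2\ge m\|x-p\|^2.$$
In (c), convexity gives $X=\mathrm{VI}(D,G)$ and $\langle Gx,x-p\rangle\ge\Phi(x)-\Phi(p)$. □

**Lemma 2.2** (see [22, 23]). *Assume (A1)–(A4). For $r>0$ and $x\in H$, there is exactly one $y=T_rx\in C$ with*

$$
F(y,\eta)+\frac1r\langle\eta-y,y-x\rangle\ge0,\qquad\forall\eta\in C.\tag{2.3}
$$

*The mapping $T_r$ is firmly nonexpansive and $\operatorname{Fix}(T_r)=\mathrm{EP}(F)$.*

**Lemma 2.3** (see [24, Chapter 4]). *Let $V:C\to H$ be nonexpansive. Then $\operatorname{Fix}(V)$ is closed and convex. If $y_n\in C$ converges weakly to $w$ and $y_n-Vy_n\to0$, then $Vw=w$.*

**Lemma 2.4** (Saejung and Yotkaew [25]). *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup_i b_{n_i}\le0$ for every subsequence with $\liminf_i(a_{n_i+1}-a_{n_i})\ge0$. Then $a_n\to0$.*

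The next lemma concerns an ideal iteration that uses exact projections. It supplies error radii that depend continuously on two consecutive iterates.

**Lemma 2.5.** *Let $G:H\to H$ be continuous, bounded on bounded subsets of $D$, and have gauge $\psi$ on $D$. Let $X=\mathrm{VI}(D,G)$, $c\in(0,1]$, and $w_1\in D$. Define*

$$
\begin{gathered}
t_k=\frac{c}{k(1+\|Gw_k\|)},\qquad w_{k+1}=P_D(w_k-t_kGw_k),\\
e_k=\frac{\|w_{k+1}-w_k\|}{t_k},\qquad R_k=2\omega(e_k)+\frac2{\sqrt k}.
\end{gathered}\tag{2.4}
$$

*Then:*

(i) *$w_k\to q\in X$, and $\|q-p\|^2\le\|w_1-p\|^2+2c^2$ for all $p\in X$;*

(ii) *$\|w_k-w_j\|<R_j$ whenever $j<k$;*

(iii) *$\inf_jR_j=0$.*

*Proof.* Put $\delta_k=d(w_k,X)$. For $p\in X$, (2.2) gives

$$
\|w_{k+1}-p\|^2\le\|w_k-p\|^2-2t_k\delta_k\psi(\delta_k)+\frac{c^2}{k^2}.\tag{2.5}
$$

Hence $\{w_k\}$ is bounded and $\sum t_k\delta_k\psi(\delta_k)<\infty$. Since $\{Gw_k\}$ is bounded, $\sum t_k=\infty$, and so $\liminf\delta_k=0$.

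Take $p=P_Xw_j$ in (2.5) and use $\sum_{i\ge j}i^{-2}\le2/j$. This yields

$$
\|w_k-w_j\|\le\delta_j+\sqrt{\delta_j^2+2/j}\le2\delta_j+\sqrt{2/j},\qquad k>j.\tag{2.6}
$$

Thus $\{w_k\}$ is Cauchy and its limit $q$ lies in $X$. Summing (2.5) completes (i).

For $v\in D$, the projection inequality reads
$$t_k\langle Gw_k,w_{k+1}-v\rangle\le\langle w_k-w_{k+1},w_{k+1}-v\rangle.$$
Consequently,

$$
\langle Gw_k,w_{k+1}-v\rangle\le e_k\|w_k-v\|-t_ke_k^2.\tag{2.7}
$$

With $v=P_Xw_k$, we obtain

$$
\delta_k\psi(\delta_k)\le\langle Gw_k,w_k-v\rangle\le t_ke_k\|Gw_k\|+e_k\delta_k\le e_k(1+\delta_k).
$$

Therefore $\delta_k\le\omega(e_k)$, and (ii) follows from (2.6).

With $v=w_k$, (2.7) gives

$$
\langle Gq,w_k-w_{k+1}\rangle\ge t_ke_k\big(e_k-\|Gw_k-Gq\|\big).
$$

The left side has bounded partial sums, $Gw_k\to Gq$, and $\sum t_k=\infty$. Hence $\liminf e_k=0$, which proves (iii). □

**Lemma 2.6.** *Let $w_k\to q$ and $R_j\in(0,\infty]$ satisfy $\|w_k-w_j\|<R_j$ for $j<k$ and $\inf_jR_j=0$. Suppose that, for each fixed $k$, $x_{n,k}\to w_k$ and $R_{n,k}\to R_k$ in $[0,\infty]$. Given positive integers $K_n\to\infty$, put*

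$$
k_n=\max\big\{1\le k\le K_n:\ \|x_{n,k}-x_{n,j}\|\le R_{n,j}\ \text{ for all }1\le j<k\big\}.\tag{2.8}
$$

*Then $x_{n,k_n}\to q$.*

*Proof.* The index $1$ always qualifies. Because the limiting inequalities are strict, every fixed $k$ qualifies for all large $n$. Thus $k_n\to\infty$. For fixed $j$, it follows that $\limsup_n\|x_{n,k_n}-w_j\|\le R_j$. Also $\|w_j-q\|\le R_j$. Hence $\limsup_n\|x_{n,k_n}-q\|\le2\inf_jR_j=0$. □

The last lemma will be used for the converse results. For a continuous convex $g$, let $\operatorname{prox}_gv$ be the minimizer of $g+\frac12\|\cdot-v\|^2$. This mapping is firmly nonexpansive, and its fixed points are the minimizers of $g$ [24].

**Lemma 2.7.** *Let $U_1\supset U_2\supset\cdots$ be nonempty bounded closed convex sets, and let $v_n\notin U_n$. One can construct a continuous convex $g$ such that $S=\operatorname{prox}_g$ satisfies $\operatorname{Fix}(S)=\bigcap_nU_n$, and such that $Sv_n$ and $g(Sv_n)$ depend only on $v_1,U_1,\dots,v_n,U_n$.*

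*Proof.* Define recursively

$$
g_n=\max_{j\le n}\varepsilon_jd(\cdot,U_j)^2,\qquad v_n'=\operatorname{prox}_{g_n}v_n,
$$

where $\varepsilon_n$ is the largest number in $(0,1]$ such that

$$
\varepsilon_nd(v_i',U_n)^2\le g_i(v_i'),\qquad i<n.\tag{2.9}
$$

The recursion is well defined because $g_n(v_n')>0$ at each step. Indeed, otherwise $v_n'\in U_n$ and $0\le g_n\le\|\cdot-v_n'\|^2$. Then $v_n-v_n'\in\partial g_n(v_n')=\{0\}$, contrary to $v_n\notin U_n$.

By weak compactness, $U=\bigcap U_n$ is nonempty. The function $g=\sup_ng_n$ is convex and satisfies $0\le g\le d(\cdot,U)^2$, so it is continuous. Its zero set is $U$. Finally, $g\ge g_n$, with equality at $v_n'$ by (2.9). Therefore $\operatorname{prox}_gv_n=v_n'$. □

## 3. Main Results

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $S:C\to H$ be nonexpansive, and let $B:C\to H$ be $\kappa$-cocoercive. Suppose that $\Omega=\operatorname{Fix}(S)\cap\mathrm{EP}(F)\cap\mathrm{VI}(C,B)$ is nonempty. Let $G:H\to H$ be continuous, bounded on bounded subsets of $\Omega$, and have gauge $\psi$ on $\Omega$. Choose $\alpha_n,\beta_n\in(0,1)$ with $\alpha_n+\beta_n\le1$, numbers $r_n,s_n>0$, and positive integers $K_n$ such that*

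(C1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(C2) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*

(C3) *$\liminf r_n>0$;*

(C4) *$s_n\in[a,b]$ for some $0<a\le b<2\kappa$;*

(C5) *$\{K_n\}$ is nondecreasing and $K_n\to\infty$.*

*Fix $u\in H$ and set $x_{1,k}=u$ for all $k$. Put*

$$
t_{n,k}=\frac1{k(1+\|Gx_{n,k}\|)},\qquad u_{n,1}=u,\qquad u_{n,k+1}=x_{n,k}-t_{n,k}Gx_{n,k}.\tag{3.1}
$$

*For $k\le K_n$, let*

$$
\begin{aligned}
y_{n,k}&=T_{r_n}x_{n,k},\\
x_{n+1,k}&=\alpha_nu_{n,k}+\beta_nx_{n,k}+(1-\alpha_n-\beta_n)SP_C(I-s_nB)y_{n,k},
\end{aligned}\tag{3.2}
$$

*and let $x_{n+1,k}=u$ for $k>K_n$. Define $k_n$ by (2.8), with*

$$
R_{n,j}=2\omega\Big(\frac{\|x_{n,j+1}-x_{n,j}\|}{t_{n,j}}\Big)+\frac2{\sqrt j}.\tag{3.3}
$$

*Then $z_n=x_{n,k_n}$ and $y_{n,k_n}$ converge strongly to the same point $q\in\Omega$, and*

$$
\langle Gq,p-q\rangle\ge0,\qquad\forall p\in\Omega.\tag{3.4}
$$

*Proof.* For $s\in[a,b]$, the mapping $P_C(I-sB)$ is nonexpansive on $C$ and has fixed point set $\mathrm{VI}(C,B)$. Thus $\Omega$ is closed and convex by Lemmas 2.2 and 2.3.

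First, we examine one copy of the iteration. We claim that if $v_n\to v$ and

$$
x_{n+1}=\alpha_nv_n+\beta_nx_n+(1-\alpha_n-\beta_n)SP_C(I-s_nB)T_{r_n}x_n\tag{3.5}
$$

for all large $n$, then $x_n\to P_\Omega v$. This part of the argument is standard (compare [8, 25]), and we include it for completeness.

Write $p=P_\Omega v$, $y_n=T_{r_n}x_n$, $\rho_n=P_C(I-s_nB)y_n$, and $a_n=\|x_n-p\|^2$. Firm nonexpansiveness of $T_{r_n}$ gives

$$
\|y_n-p\|^2\le a_n-\|x_n-y_n\|^2.\tag{3.6}
$$

Firm nonexpansiveness of $P_C$ and cocoercivity of $B$ give

$$
\begin{aligned}
\|\rho_n-p\|^2&\le\|y_n-p\|^2-s_n(2\kappa-s_n)\|By_n-Bp\|^2\\
&\qquad-\|y_n-\rho_n-s_n(By_n-Bp)\|^2\\
&\le\|y_n-p\|^2-\theta\|y_n-\rho_n\|^2,
\end{aligned}\tag{3.7}
$$

where $\theta=1-b/(2\kappa)>0$. The last step uses $\sigma\|z\|^2+\|w-z\|^2\ge\frac{\sigma}{1+\sigma}\|w\|^2$ with $\sigma=(2\kappa-s_n)/s_n$.

In particular, $\|S\rho_n-p\|\le\|x_n-p\|$. Hence

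$$
\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+\alpha_n\|v_n-p\|,
$$

and all the sequences involved are bounded. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yields

$$
a_{n+1}\le(1-\alpha_n)a_n+2\alpha_n\langle v_n-p,x_{n+1}-p\rangle.\tag{3.8}
$$

We also have $x_{n+1}=\beta_nx_n+(1-\beta_n)S\rho_n+\alpha_n(v_n-S\rho_n)$. By (3.6) and (3.7), there is a constant $M$ with

$$
a_{n+1}\le a_n-(1-\beta_n)\Big[\|x_n-y_n\|^2+\theta\|y_n-\rho_n\|^2+\beta_n\|x_n-S\rho_n\|^2\Big]+M\alpha_n.\tag{3.9}
$$

Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. By (3.9), (C1), and (C2), the differences $x_n-y_n$, $y_n-\rho_n$, and $x_n-S\rho_n$ tend to zero along it. So does $x_{n+1}-x_n$.

Let $w$ be a weak cluster point of $x_n$ along this subsequence. Pass to a further subsequence on which $x_n$ converges weakly to $w$ and $s_n\to s\in[a,b]$. Then

$$
\rho_n-S\rho_n\to0,\qquad y_n-P_C(I-sB)y_n\to0.
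$$

By (2.3), $y_n=T_1\big(y_n+(x_n-y_n)/r_n\big)$, and so

$$
\|y_n-T_1y_n\|\le\|x_n-y_n\|/r_n\to0.
$$

Lemma 2.3 shows that $w\in\Omega$, whence $\langle v-p,w-p\rangle\le0$. Thus the inner product in (3.8) has nonpositive upper limit along the original subsequence. Lemma 2.4 proves the claim.

Next, we identify the limit of each copy. Let $w_k,t_k,R_k$ be given by Lemma 2.5 with $D=\Omega$, $c=1$, and $w_1=P_\Omega u$. We show by induction that

$$
\lim_{n\to\infty}x_{n,k}=w_k\qquad\text{for every }k.\tag{3.10}
$$

The case $k=1$ follows from the claim. If (3.10) holds for $k$, continuity of $G$ gives $t_{n,k}\to t_k$ and $u_{n,k+1}\to w_k-t_kGw_k$. By (C5), copy $k+1$ obeys (3.5) for all large $n$. It therefore converges to $P_\Omega(w_k-t_kGw_k)=w_{k+1}$.

Finally, (3.10) and continuity of $\omega$ give $R_{n,j}\to R_j$ for every $j$. Lemmas 2.5 and 2.6 now show that $z_n\to q=\lim_kw_k\in\mathrm{VI}(\Omega,G)$. Since $T_{r_n}q=q$, we also have $\|y_{n,k_n}-q\|\le\|z_n-q\|\to0$. □

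*Remark 3.2.* In [1], $B$ is $\lambda$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive, and $0\le s_n\le2(\nu-\mu\lambda^2)/\lambda^2$. Positive steps force $\nu>\mu\lambda^2$. Then $B$ is strongly monotone and is $\kappa$-cocoercive with $\kappa=(\nu-\mu\lambda^2)/\lambda^2$. By Example 2.1(a), Theorem 3.1 applies with $G=A-\gamma f$ and any gauge. The bounded variation conditions of [1] are not needed.

The two endpoints of the step range have to be excluded in [1] as well. Take $C=H=\mathbb R$, $F=0$, $B=I$, $\lambda=\mu=1$, and $\nu=2$. If $(S,s_n)=(I,0)$ or $(-I,2)$, then $\Omega=\{0\}$ but $S(I-s_nB)=I$. With $A=I$ and $\gamma f\equiv1$, scheme (1.4) converges to $1$.

Step $n$ of our scheme costs $K_n$ evaluations of each operator, and $K_n$ may grow arbitrarily slowly. Some modification of (1.4) is necessary, as the next example shows.

*Example 3.3.* Fix any $\alpha_n,\beta_n\in(0,1)$ with $\sum\alpha_n=\infty$. Let $C=H=\ell^2$, $F=0$, $B=0$, $A=I$, $\gamma=2$, and $f(x)=(x+h)/2$, where $h=(2^{-k})_k$. This is the borderline case $\gamma=\bar\gamma/\alpha$. Let $S$ multiply the $k$th coordinate by $1-d_k$, with $d_k\in(0,1)$. Then $\Omega=\{0\}$, so Theorem 3.1 applies with any gauge.

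Start (1.4) at $0$. The $k$th coordinate of $x_n$ is a polynomial in $d_k$ whose value at $d_k=0$ is $2^{-k}\sum_{i<n}\alpha_i$. Choose $n_k$ so that this value exceeds $k$. Then choose $d_k>0$ so small that the coordinate still exceeds $k$. The resulting sequence $\{x_n\}$ is unbounded.

We now determine how much must be known about the gauge. A *deterministic method* chooses a point $v_n$ from the previous answers $Sv_1,\dots,Sv_{n-1}$, receives $Sv_n$, and reports a point $z_n$. It may know $C,F,B,G$ completely, and its rules need not be continuous or computable. Schemes with several evaluations per step fit this description by repeating their outputs.

**Theorem 3.4.** *Let $\dim H\ge3$ and let $\Psi$ be a nonempty family of gauges. Consider all data satisfying the hypotheses of Theorem 3.1 for some $\psi\in\Psi$, where $\psi$ is not disclosed to the method. The following are equivalent:*

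(i) *$\inf_{\psi\in\Psi}\psi(t)>0$ for every $t>0$;*

(ii) *one deterministic method converges strongly to a point of $\mathrm{VI}(\Omega,G)$ for all these data;*

(iii) *one deterministic method converges weakly to a point of $\mathrm{VI}(\Omega,G)$ for all these data in which $C=H$, $F=0$, $B=0$, $G$ is constant, and $S$ is firmly nonexpansive.*

*Proof.* Assume (i). The function
$$\psi_*(t)=\int_0^te^{-\tau}\inf_{\psi\in\Psi}\psi(\tau)\,d\tau$$
is a gauge lying below every member of $\Psi$. Theorem 3.1 with $\psi_*$ gives (ii), and (ii) implies (iii).

Suppose now that (iii) holds but $\inf_{\psi\in\Psi}\psi(2\ell)=0$ for some $\ell>0$. Choose $\psi_k\in\Psi$ with $\psi_k(2\ell)\le2^{-k-1}$. Use orthonormal coordinates $(\xi,\eta,\zeta)$ on a three-dimensional subspace of $H$, and let $G\equiv(0,1,0)$. Put $\xi_k=0$ for odd $k$, $\xi_k=\ell$ for even $k$, and $\eta_k=\ell(1-2^{1-k})$. Define

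$$
D_k=\big\{(\xi,\eta):0\le\xi\le\ell,\ \ \eta_k+2^{-k}|\xi-\xi_k|\le\eta\le\ell\big\}.\tag{3.11}
$$

The lower edge of $D_k$ has height $\eta_k$ at $\xi_k$ and height $\eta_{k+1}$ at $\xi_{k+1}$. Hence the convex sets $D_k$ decrease to $D_\infty=[0,\ell]\times\{\ell\}$.

First, we check that these sets give admissible data. On $D_k\times\{\tau\}$, the unique solution is $p=(\xi_k,\eta_k,\tau)$. Every $x$ in this set satisfies $\|x-p\|\le2\ell$ and $\|x-p\|\le(1+2^k)(\eta-\eta_k)$. Therefore

$$
\langle Gx,x-p\rangle=\eta-\eta_k\ge2^{-k-1}\|x-p\|\ge\|x-p\|\,\psi_k(\|x-p\|).
$$

On $D_\infty\times\{\tau\}$, every point is a solution and (2.2) holds for every gauge.

Next, we answer the queries of the method in phases $k=1,2,\dots$. Let $I_0=[0,1]$. On receiving $v_n$, let $I_n$ be the closed left or right third of $I_{n-1}$, chosen to exclude the $\zeta$-coordinate of $v_n$. During phase $k$, put $U_n=D_k\times I_n$ and give the answer prescribed by Lemma 2.7. End the phase at its first step for which the $\xi$-coordinate of $z_n$ is within $\ell/3$ of $\xi_k$. The intervals $I_n$ shrink to a point $\tau$.

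Every phase ends. Otherwise Lemma 2.7 would give a firmly nonexpansive $S$, consistent with all answers, with $\operatorname{Fix}(S)=D_k\times\{\tau\}$. By (iii), $z_n$ would converge weakly to $(\xi_k,\eta_k,\tau)$, which would end the phase.

There are therefore infinitely many phases. Lemma 2.7 gives a single $S$, consistent with all answers, with $\operatorname{Fix}(S)=D_\infty\times\{\tau\}$. For this $S$, the $\xi$-coordinate of $z_n$ is infinitely often at most $\ell/3$ and infinitely often at least $2\ell/3$. This contradicts (iii). □

*Remark 3.5.* A constant $G$ equals $A-\gamma f$ with $A=I$, $\gamma=2$, and $f=(I-G)/2$. Thus, once $B$ is allowed to be merely cocoercive, no deterministic method converges to a solution for all solvable data in the borderline case $\gamma=\bar\gamma/\alpha$.

In infinite dimensions, the obstruction persists even when $G$ is strongly monotone on $\Omega$, if its constant is unknown.

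**Theorem 3.6.** *On $H=\ell^2\times\mathbb R$, let $G(x,\zeta)=\big((2^{-i}(x_i-1))_i,\zeta\big)$. This affine operator is strongly monotone on every segment. No deterministic method converges strongly to the point of $\mathrm{VI}(\operatorname{Fix}(S),G)$ for every firmly nonexpansive $S:H\to H$ whose fixed point set is a point or a segment.*

*Proof.* The linear part of $G$ is positive definite, which gives the first assertion. Suppose that such a method exists, and let $\mathbf e_k$ be the unit vectors of $\ell^2$. Choose $I_n$ as in the preceding proof. In a phase that begins at step $k$, use

$$
U_n=\{x\in\ell^2:\|x\|\le1,\ x_i=0\text{ for }i\le n,\ i\ne k\}\times I_n.
$$

The first phase begins at step $1$. End a phase when the $\ell^2$-component of $z_n$ is within $1/2$ of $\mathbf e_k$, and begin the next at step $n+1$. The sets $U_n$ decrease, so Lemma 2.7 applies.

An endless phase would give $\operatorname{Fix}(S)=[-\mathbf e_k,\mathbf e_k]\times\{\tau\}$, with solution $(\mathbf e_k,\tau)$. Convergence of the method excludes this. Hence there are infinitely many phases, and $\operatorname{Fix}(S)=\{(0,\tau)\}$. But then $\|z_n-(0,\tau)\|\ge1/2$ infinitely often, a contradiction. □

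## 4. Applications

We begin with the optimization problem of [1, 5]. The objective may now be nonconvex and unbounded below on $H$.

**Theorem 4.1.** *Let $F,S,B,\Omega$ and the control sequences be as in Theorem 3.1. Let $A$ be bounded and self-adjoint, and let $h$ have gradient $\gamma f$, where $\gamma>0$ and $f:H\to H$ is continuous. Suppose that $\gamma\alpha<\bar\gamma$ and that, for $x,y\in\Omega$ only,*

$$
\langle A(x-y),x-y\rangle\ge\bar\gamma\|x-y\|^2,\qquad\|f(x)-f(y)\|\le\alpha\|x-y\|.\tag{4.1}
$$

*With $G=A-\gamma f$ and $\psi(t)=(\bar\gamma-\gamma\alpha)t$, the sequence $\{z_n\}$ converges strongly to the unique minimizer of $\frac12\langle Ax,x\rangle-h(x)$ over $\Omega$.*

*Proof.* On $\Omega$, the gradient $G$ is Lipschitz and $(\bar\gamma-\gamma\alpha)$-strongly monotone. The objective is therefore convex on $\Omega$, and its minimizers form $\mathrm{VI}(\Omega,G)$. Apply Example 2.1(b) and Theorem 3.1. □

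The next result removes the requirement in [1] that $\mathrm{VI}(C,B)$ meet the other two solution sets. It also confines relaxed cocoercivity to their intersection.

**Theorem 4.2.** *Let $F$ satisfy (A1)–(A4), let $S:C\to H$ be nonexpansive, and suppose that $D=\operatorname{Fix}(S)\cap\mathrm{EP}(F)\ne\emptyset$. Let $B:C\to H$ be continuous. Assume that, on $D$, it is $\lambda$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive with $\nu>\mu\lambda^2$. Run the scheme of Theorem 3.1 with $Sy_{n,k}$ in place of $SP_C(I-s_nB)y_{n,k}$, with $G=BP_C$, and with $\psi(t)=(\nu-\mu\lambda^2)t$. Then $\{z_n\}$ converges strongly to the unique point of $\mathrm{VI}(D,B)$. This point is the common solution of the three problems whenever one exists.*

*Proof.* Apply Theorem 3.1 with the zero operator as the cocoercive mapping, so that $\Omega=D$. On $D$, the operator $G=B$ is Lipschitz and $(\nu-\mu\lambda^2)$-strongly monotone, so Example 2.1(b) applies. The last assertion follows from $D\cap\mathrm{VI}(C,B)\subset\mathrm{VI}(D,B)$. □

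The construction can be repeated through any finite number of levels, still without an error bound for $\Omega$.

**Theorem 4.3.** *Let $F,S,B$ and the control sequences be as in Theorem 3.1, and let $X_0=\Omega\neq\emptyset$. For $1\le i\le N$, let $G_i:H\to H$ be continuous, bounded on bounded subsets of $X_{i-1}$, and have a known gauge $\psi_i$ on $X_{i-1}$. Put $X_i=\mathrm{VI}(X_{i-1},G_i)$. Then there are explicit mappings $Q_n$, each requiring finitely many evaluations of $S,B,P_C,T_r,G_1,\dots,G_N$, such that*

$$
Q_nu_n\to P_{X_N}u\qquad\text{whenever }u_n\to u.\tag{4.2}
$$

*Proof.* We use induction on $N$. For $N=0$, let $Q_nu$ be the $n$th iterate of (3.5) with initial point and constant anchor $u$. These mappings are nonexpansive and converge pointwise to $P_\Omega$, which gives (4.2).

Suppose that $Q_n'$ has the required property for $D=X_{N-1}$, and write $X=X_N$. For $c\in(0,1]$, let $Z^cv\in X$ be the limit in Lemma 2.5 for $G=G_N$ and $w_1=P_Dv$. Then

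$$
\|Z^cv-p\|^2\le\|v-p\|^2+2c^2,\qquad p\in X.\tag{4.3}
$$

Define $Z_n^cv$ by computing the first $n$ points of that iteration with $Q_n'$ in place of $P_D$, forming the radii as in (2.4), and selecting a point by (2.8) with $K_n=n$. If $v_n\to v$, induction on $k$ shows that the $k$th point computed from $v_n$ tends to $w_k$. Lemma 2.6 gives

$$
Z_n^cv_n\to Z^cv.\tag{4.4}
$$

Now put $q=P_Xu$, $p_0=u$, and

$$
p_k=Z^{1/k}\Big(\frac1ku+\frac{k-1}{k}p_{k-1}\Big),\qquad k\ge1.\tag{4.5}
$$

For $k\ge2$, we have $\langle u-q,p_{k-1}-q\rangle\le0$. Thus (4.3) gives, for every $k\ge1$,

$$
k^2\|p_k-q\|^2\le(k-1)^2\|p_{k-1}-q\|^2+\|u-q\|^2+2.
$$

Since $\|u-q\|\le\|u-p_1\|$, summation yields $\|p_k-q\|^2\le(\|u-p_1\|^2+2)/k$. Hence $\{p_k\}$ satisfies the hypotheses of Lemma 2.6 with

$$
R_j=3\sqrt{(\|u-p_1\|^2+2)/j}.\tag{4.6}
$$

Define $Q_nu$ by computing $n$ points of (4.5) with $Z_n^{1/k}$ in place of $Z^{1/k}$, forming the radii (4.6), and selecting by (2.8). If $u_n\to u$, then (4.4) shows that each point and radius computed from $u_n$ tends to its ideal value. Lemma 2.6 proves (4.2). □

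Without prior information on the gauge, even two levels are too many.

**Theorem 4.4.** *Let $L$ be a nonzero linear function on $\mathbb R^3$. Consider the convex functions $\varphi:\mathbb R^3\to\mathbb R$ with $1$-Lipschitz gradient and nonempty compact set of minimizers. No deterministic method using values and gradients of $\varphi$ produces, for every such $\varphi$, a sequence converging to a solution of*

$$
\min\{L(x):x\in\operatorname{argmin}\varphi\}.\tag{4.7}
$$

*Proof.* After rescaling $L$ and choosing orthonormal coordinates, we may assume that $L(\xi,\eta,\zeta)=\eta$. For $g$ and $S$ from Lemma 2.7, let
$$\varphi(v)=g(Sv)+\tfrac12\|v-Sv\|^2$$
be the Moreau envelope of $g$. It is convex, its gradient $I-S$ is $1$-Lipschitz, and $\operatorname{argmin}\varphi=\operatorname{Fix}(S)$ [24]. By Lemma 2.7, both $\varphi(v_n)$ and $\nabla\varphi(v_n)$ are determined at step $n$. The phase construction of Theorem 3.4, with $\ell=1$, therefore applies to these answers and gives the same contradiction. □
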